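# Data-Driven Incremental GAS Certificates of Smooth Homogeneous Systems: Exponential Worst-Case Sample Complexity from Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies how many one-step samples are needed to certify incremental global asymptotic stability (δ-GAS) of an unknown degree-one homogeneous map on $\mathbb R^n$. A known, sufficiently large constant bounds $s\ge2$ derivatives of the map on the unit sphere. A certificate must be found whenever increments decay like $K\lambda^k$ and trajectories decay no faster than $\frac12(\lambda/q)^k$, where $K>1$ and the integer $q\ge3$ are fixed. Let $T=\ln K/\ln(1/\lambda)$ be large. For $n\ge3$, we prove that the worst-case sample complexity is $q^{(n-1)T/s}$ and the largest tolerable noise bound is $q^{-T}$, both up to powers of $T$. The sample lower bound holds for adaptive, randomized procedures with exact data. For $n=2$ the sample complexity is polynomial in $T$, and it is $\Theta(T)$ when $s=2$. We also construct a δ-GAS ring of $\mathcal M$ three-dimensional subsystems, with dynamics independent of $\mathcal M$, whose certification for $s=2$ takes $\Omega(3^{\mathcal M})$ samples even when only one subsystem is unknown.

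## 1 Introduction

Incremental stability requires the trajectories of a system to converge to one another (Lohmiller & Slotine 1998, Angeli 2002). When the model is unknown, homogeneity offers a route to a global guarantee, because the dynamics are determined by their values on a compact sphere.

Zaker, Angeli & Lavaei (2025) take this route for networks. They start from an incremental Lyapunov theorem that allows a general function $\mathcal V(x,x')$. They then fit subsystem functions of the form $\mathcal S_i(x_i-x_i')$ to noisy samples on the sphere and combine them through a small-gain condition. They argue that the amount of data is thereby governed by the subsystems and not by the size of the network. We ask how far this program can be extended. Can a better procedure, with a moderate amount of data, certify all smooth systems that satisfy the Lyapunov theorem with given constants? Can it remain at the subsystem level without the small-gain condition?

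**State of the art.** Data-driven certificates of ordinary global asymptotic stability (GAS) for homogeneous networks are developed by Lavaei & Angeli (2023). Statistical guarantees for learned certificates are given by Boffi et al. (2021). These works provide sufficient conditions.

Exponential lower bounds are known for neighboring problems. Tsiamis & Pappas (2021) and Tsiamis et al. (2022) show that identifying and stabilizing noisy, poorly excited linear systems can be exponentially hard in the state dimension. Liu et al. (2026) show that estimating reachable sets of expanding flows from independent samples is exponentially hard in the horizon. Closest in form to our result, Zhao, Zhao & Gan (2026) prove that, at fixed overshoot, polynomial Lyapunov functions of known vector fields in dimension eight can require degree exponential in the inverse decay rate. That bound concerns the representation of a certificate, whereas ours concerns the information in the data. Duvall & Sontag (2023) show that contraction in a state-dependent metric can be lost under a constant input. We are not aware of earlier matching bounds on the data needed to certify δ-GAS of homogeneous systems.

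**Original contribution.** We answer both questions in the negative and determine the exact exponential rate in the first. The systems to be certified have $s\ge2$ bounded derivatives on the sphere and satisfy the two-sided decay condition (2.2). For $s=2$, $q=3$, a sufficiently large derivative bound and a large settling time $T$, Theorems 5.3 and 5.4 give the following worst-case orders.

| | Samples | Tolerable noise |
|---|---|---|
| $n=2$ | $T$ | $T^{-2}$ |
| $n=3$ | between $3^T$ and $T3^T$ | between $3^{-T}/T$ and $3^{-T}$ |

Ordinary GAS of the same systems can be certified with polynomially many samples in every fixed dimension (Remark 5.5). Theorem 6.1 gives a ring whose certification is exponentially hard in the number of subsystems. Theorem 7.1 shows that, without the lower decay bound in (2.2), no finite amount of data suffices for $n\ge3$.

The hard systems are scalar multiples of one explicit map. The Jacobian of a homogeneous map depends only on the direction of the state, and directions can separate exponentially while the states converge. In our example, each trajectory passes at most once through a cone that amplifies increments. An exponentially small perturbation lets a trajectory return there periodically.

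## 2 Problem Description

### 2.1 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the operator norms it induces. The $k$-th iterate of $f$ is $f^k$, its Lipschitz constant is $\operatorname{Lip}(f)$, and $\mathbb N=\{0,1,\dots\}$. We identify $\mathbb R^2$ with $\mathbb C$.

Fix integers $n,s\ge2$. A map $f:\mathbb R^n\to\mathbb R^n$ is *homogeneous* if $f(\eta x)=\eta f(x)$ for all $\eta>0$. Let $\mathcal H$ be the set of homogeneous maps that are $C^s$ away from the origin, and put
$$\|f\|_j:=\max_{0\le l\le j}\ \max_{\|x\|=1}\|D^lf(x)\|,\qquad 0\le j\le s.$$
For $f\in\mathcal H$ and $x\ne0$, one has $D^lf(\eta x)=\eta^{1-l}D^lf(x)$ and $Df(x)x=f(x)$. Moreover, $\operatorname{Lip}(f)=\max_{\|x\|=1}\|Df(x)\|$.

### 2.2 Discrete-Time Nonlinear Homogeneous Systems

The system $x(k+1)=f(x(k))$, or briefly $f$, is *δ-GAS* if there is $\beta\in\mathcal{KL}$ such that $\|f^k(x)-f^k(x')\|\le\beta(\|x-x'\|,k)$ for all $x,x',k$.

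**Lemma 2.1.** *Let $f$ be homogeneous and Lipschitz.*

*(a) $f$ is δ-GAS if and only if $\operatorname{Lip}(f^\ell)<1$ for some $\ell\ge1$.*

*(b) Suppose that $f^P(x)=\eta x$ with $x\ne0$, $\eta>0$ and $P\ge1$. If $Df^P(x)$ exists and has an eigenvalue of modulus at least one, then $f$ is not δ-GAS.*

**Proof.** If $f$ is δ-GAS, dividing $x,x'$ by $\|x-x'\|$ gives $\operatorname{Lip}(f^k)\le\beta(1,k)\to0$. Conversely, $\operatorname{Lip}(f^\ell)<1$ implies exponential decay of $\operatorname{Lip}(f^k)$ by submultiplicativity. In (b), $Df^P$ is constant along the ray through $x$. Hence $Df^{mP}(x)=(Df^P(x))^m$, which does not tend to zero. ∎

Fix $K>1$, an integer $q\ge3$ and $B>0$. We parametrize the rate $\lambda\in(0,1)$ by the *settling time* $T$:
$$\lambda=K^{-1/T}.\tag{2.1}$$
The unknown map is known to belong to $\mathcal F:=\{f\in\mathcal H:\|f\|_s\le B\}$.

**Definition 2.2.** The class $\mathcal P_T$ consists of all $f\in\mathcal F$ such that, for all $k\in\mathbb N$ and $x\in\mathbb R^n$,
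$$\operatorname{Lip}(f^k)\le K\lambda^k,\qquad \|f^k(x)\|\ge\tfrac12(\lambda/q)^k\|x\|.\tag{2.2}$$

**Remark 2.3.** The first inequality in (2.2) is equivalent to the existence of a degree-two homogeneous $\mathcal V$ with
$$\|x-x'\|^2\le\mathcal V(x,x')\le K^2\|x-x'\|^2,\qquad \mathcal V(f(x),f(x'))\le\lambda^2\mathcal V(x,x').$$
One direction follows by iteration. For the other, use the standard choice $\mathcal V=\sup_k\lambda^{-2k}\|f^k(x)-f^k(x')\|^2$. This is the hypothesis of Zaker et al. (2025, Theorem 2.5), and in their notation $T=\ln(\overline\alpha/\underline\alpha)/\ln(1/\gamma)$. □

**Definition 2.4.** An *$(N,\mathsf d)$-test* chooses $N$ unit vectors $x$, possibly adaptively and at random. For each one it observes $f(x)+\varsigma$ with $\|\varsigma\|\le\mathsf d$, and it finally accepts or rejects. It is a *certifier* if, however the noise is chosen,

- every $f\in\mathcal P_T$ is accepted with probability at least $2/3$;
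- every $f\in\mathcal F$ that is not δ-GAS is accepted with probability at most $1/3$.

Let $N^*(T,\mathsf d)$ be the least $N$ for which a certifier exists, with $N^*=\infty$ if there is none.

Exact trajectory data are a special case of adaptive sampling. Lower bounds on $N^*$ remain valid if the test knows only that $\operatorname{Lip}(f)\le B$.

Throughout, $c,C,T_0$ are positive constants that depend only on $n,s,K,q,B$ and may change between occurrences. We assume $T\ge T_0$, with $T_0$ large enough that $T\ge4$ and $\lambda\ge1/2$.

## 3 δ-GAS Properties under Perturbation

We first determine which model errors are harmless. Let $f\in\mathcal P_T$ and $g\in\mathcal H$, and put
$$\bar f=f/\lambda,\qquad\bar g=g/\lambda,\qquad\varepsilon_j=\|\bar g-\bar f\|_j\le2\|g-f\|_j.$$
Then $\operatorname{Lip}(\bar f^k)\le K$, $\|\bar f^k(x)\|\ge\frac12q^{-k}\|x\|$ and $\|\bar f\|_2\le2B$.

For a unit vector $x$, let $x_k=\bar f^k(x)$ and $y_k=\bar g^k(x)$. The identity
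$$y_k-x_k=\sum_{j<k}\big[\bar f^{k-1-j}(\bar g(y_j))-\bar f^{k-1-j}(\bar f(y_j))\big]$$
gives the first inequality below, and induction gives the second:
$$\|y_k-x_k\|\le K\varepsilon_0\sum_{j<k}\|y_j\|,\qquad\|y_k\|\le K(1+K\varepsilon_0)^k.\tag{3.1}$$

**Lemma 3.1.** *There is $c>0$ such that, if $f\in\mathcal P_T$, $g\in\mathcal H$, $\|g-f\|_0\le cq^{-T}/T$ and $\|g-f\|_1\le c/T^2$, then $g$ is δ-GAS.*

**Proof.** Let $\ell=\lceil T\rceil+1$. We claim that
$$\|y_k-x_k\|\le8K\varepsilon_0q^k\|x_k\|\le\tfrac12\|x_k\|,\qquad0\le k\le\ell.\tag{3.2}$$
The second inequality holds for small $c$. If (3.2) holds at all times $j<k$, then $\|y_j\|\le2\|x_j\|\le4q^{k-j}\|x_k\|$. Substituting this in (3.1) proves the claim at time $k$.

In particular, $y_k\neq0$. On the segment from $x_k$ to $y_k$ we have $\|D^2\bar f\|\le4B/\|x_k\|$. Therefore $D\bar g(y_k)=D\bar f(x_k)+E_k$, where
$$\|E_k\|\le\delta_k:=\varepsilon_1+32BK\varepsilon_0q^k.$$
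Every product of consecutive matrices $D\bar f(x_k)$ has norm at most $K$. Expand the product $D\bar g(y_{\ell-1})\cdots D\bar g(y_0)$. A term with $m$ factors $E_k$ contains at most $m+1$ such consecutive products, so
$$\operatorname{Lip}(\bar g^\ell)\le K\prod_{k<\ell}(1+K\delta_k)\le K\exp\big(K\ell\varepsilon_1+C\varepsilon_0q^\ell\big).$$
For small $c$, the exponent is less than $(\ln K)/T$. Hence $\operatorname{Lip}(g^\ell)<\lambda^\ell K^{1+1/T}\le1$, and Lemma 2.1(a) applies. ∎

In the plane, much larger errors are harmless. The proof shadows a perturbed orbit backward in time, as in the method of hyperbolic times (Alves 2000).

**Lemma 3.2.** *Let $n=2$. There is $c>0$ such that, if $f\in\mathcal P_T$, $g\in\mathcal H$, $\|g-f\|_0\le c/T^2$ and $\|g-f\|_1\le c/T$, then $g$ is δ-GAS.*

**Proof.** Write $\bar f(re^{\mathrm i\theta})=r\varrho(\theta)e^{\mathrm i\varphi(\theta)}$ with a continuous lift $\varphi:\mathbb R\to\mathbb R$, and put $\tau=\varrho\varphi'$. Then $1/(2q)\le\varrho\le K$, and $\varrho,\tau$ are $C$-Lipschitz. For small $c$, the map $\bar g$ has an analogous representation with
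$$|\tilde\varrho-\varrho|+|\tilde\varphi-\varphi|\le C_0\varepsilon_0,\qquad|\tilde\tau-\tau|\le C_0\varepsilon_1,$$
where $C_0$ is independent of $T$. In orthonormal polar frames,
$$D\bar g=\begin{bmatrix}\tilde\varrho&\tilde\varrho'\\0&\tilde\tau\end{bmatrix},$$
and likewise for $D\bar f$.

Let $\ell=\lceil2T\rceil$ and $L=K^{3/2}$. By (3.1), for small $c$, every product of at most $\ell$ consecutive values of $\tilde\varrho$ along an orbit of $\tilde\varphi$ is at most $L$. We claim the same for $|\tilde\tau|$.

Suppose otherwise. Take a shortest orbit segment $\theta_0,\dots,\theta_k$ of $\tilde\varphi$ with $\prod_{j<k}|\tilde\tau(\theta_j)|>L$, so that $k\le\ell$. Every nonempty block of consecutive factors has product at least $1/L$. Indeed, by minimality, the parts before and after it each have product at most $L$. In particular, $|\tilde\tau(\theta_j)|\ge1/L$.

Let $R=\kappa/\ell$ with a small constant $\kappa>0$. For $j<k$ and $|\vartheta-\theta_j|\le R$, the preceding bounds give
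$$|\tau(\vartheta)|\ge\xi|\tilde\tau(\theta_j)|,\qquad\varrho(\vartheta)\le\tilde\varrho(\theta_j)/\xi,\qquad\xi:=1-C(R+\varepsilon_1).\tag{3.3}$$
Choose $\kappa$ and then $c$ so small that $\xi>0$ and $\xi^\ell\ge K^{-1/2}$. On the same interval,
$$|\varphi'(\vartheta)|\ge\mu_j:=\xi^2|\tilde\tau(\theta_j)|/\tilde\varrho(\theta_j).$$
Every block of consecutive $\mu_j$ has product at least $K^{-1}L^{-2}=K^{-4}$.

Define $R_k=0$ and $R_j=(R_{j+1}+C_0\varepsilon_0)/\mu_j$. Then
$$R_j=C_0\varepsilon_0\sum_{m=j}^{k-1}(\mu_j\cdots\mu_m)^{-1}\le C_0K^4\ell\varepsilon_0\le R$$
for small $c$. Let $I_j=[\theta_j-R_j,\theta_j+R_j]$. The image $\varphi(I_j)$ contains the interval of radius $\mu_jR_j$ about $\varphi(\theta_j)$, and hence contains $I_{j+1}$. Taking preimages of $\theta_k$ yields an orbit $\vartheta_j\in I_j$ of $\varphi$. By (3.3),
$$\operatorname{Lip}(\bar f^k)\ge\prod_{j<k}|\tau(\vartheta_j)|>K^{-1/2}L=K.$$
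This contradiction proves the claim.

Consequently, $Dg^\ell$ is triangular in polar frames, with diagonal entries of modulus at most $\lambda^\ell L\le K^{-1/2}$. Multiplying $m$ such matrices gives
$$\operatorname{Lip}(g^{m\ell})\le K^{-m/2}+m\operatorname{Lip}(g^\ell)K^{-(m-1)/2}\longrightarrow0,$$
and Lemma 2.1(a) applies. ∎

## 4 Construction of a Fragile δ-GAS System

We now show that the exponential in Lemma 3.1 is necessary for $n\ge3$. Write
$$x=(re^{\mathrm i\theta},y)\in\mathbb C\times\mathbb R^{n-2},\qquad u=y/r,\qquad t=\|y\|/r\in[0,\infty].$$
We use four $C^\infty$ functions.

1. $\chi:[0,\infty)\to[0,1]$ equals $1$ on $[0,0.1]$, $0$ on $[0.29,0.3]$, and $1/3$ on $[1,\infty)$. It satisfies $-0.95\le t\chi'\le0$ on $[0.1,0.29]$ and $0\le t\chi'\le1/3$ on $[0.3,1]$.
2. $a:[0,\infty)\to[0,1]$ equals $1$ on $[0,1]$ and $0$ on $[3,\infty)$, with $|ta'|\le1$.
3. $b:[0,\infty)\to[0,1]$ equals $1$ outside $(0.29,0.3)$ and $0$ on a nonempty open interval $I\subset(0.29,0.3)$.
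4. $\omega:\mathbb R\to\mathbb R$ is $2\pi$-periodic, with $|\omega'|\le1$ and $\omega(\theta)=\theta$ for $|\theta|<\theta_0$, where $0<\theta_0<\pi$. It is small enough that $\max|\omega|\max|b'|\le1/4$.

The first two exist because $0.95\ln2.9>1$, $\ln(10/3)>1$ and $\ln3>1$. Define
$$F(x)=\Big(\frac{r\,a(t)}q\,e^{\mathrm iq\Phi(\theta,t)},\ \chi(t)\,y\Big),\qquad\Phi(\theta,t)=\theta+(K-1)\big(1-b(t)^2\big)\omega(\theta),\tag{4.1}$$
with $F(0,y)=(0,y/3)$. The functions $\chi,a,b$ are constant near $t=0$, and $F(x)=(0,y/3)$ for $t\ge3$. Thus $F$ is homogeneous and $C^\infty$ away from the origin.

Let $W=\{(\theta,u):|\theta|<\theta_0,\ \|u\|\in I\}$, an open subset of $\mathbb R^{n-1}$. In the coordinates $(r,\theta,u)$, the map $F$ acts as
$$(r,\theta,u)\mapsto(r/q,\ q\theta,\ qu)\qquad\text{if }\|u\|\le0.1,\tag{4.2}$$
$$(r,\theta,u)\mapsto(r/q,\ qK\theta,\ 0)\qquad\text{if }(\theta,u)\in W.\tag{4.3}$$
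The map (4.2) is a rescaled winding map, a standard example in the theory of quasiregular mappings (Rickman 1993). It expands directions by $q$ without expanding any Euclidean tangent vector.

**Lemma 4.1.** *For all $k\in\mathbb N$ and $x\in\mathbb R^n$, one has $\operatorname{Lip}(F^k)\le K$ and $\|F^k(x)\|\ge q^{-k}\|x\|/\sqrt2$. Hence $\lambda F\in\mathcal P_T$ whenever $B\ge\|F\|_s$.*

**Proof.** Let $\nu(x)=\max\{r,\|y\|\}$. If $t\le1$, the first component of $F(x)$ has modulus $\nu(x)/q$. If $t\ge1$, the second has norm $\nu(x)/3$. Thus $\nu(F(x))\ge\nu(x)/q$, which gives the lower bound.

Let $Z$ be the cone $\{0.29<t<0.3\}$. We show that
$$\|DF\|\le1\ \text{ outside }Z,\qquad\|DF\|\le K\ \text{ on }Z.\tag{4.4}$$
By continuity, it suffices to take $0<t<\infty$. Split a tangent vector $v$ into orthogonal components $v_1=\delta r$, $v_2=r\,\delta\theta$, $v_3=\delta\|y\|$, and the part $v_4$ of $\delta y$ orthogonal to $y$. Put $\sigma=t\chi'$. Since $r\,\delta t=v_3-tv_1$,
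$$\begin{aligned}\|DF\,v\|^2={}&q^{-2}\big((a-ta')v_1+a'v_3\big)^2+a^2\big(\Phi_\theta v_2+\Phi_t(v_3-tv_1)\big)^2\\&+\big((\chi+\sigma)v_3-t\sigma v_1\big)^2+\chi^2\|v_4\|^2.\end{aligned}\tag{4.5}$$

*Case 1: $t\le1$, outside $Z$.* Here $a=1$ and $\Phi=\theta$, so the first two terms sum to at most $v_1^2/9+v_2^2$. By the Cauchy–Schwarz inequality, the third is at most $\frac89v_1^2+v_3^2$, provided that
$$(\chi+\sigma)^2+\tfrac98t^2\sigma^2\le1.\tag{4.6}$$
For $t\le0.29$ we have $\frac98t^2<0.1$ and $|\chi+\sigma|\le\max\{1-|\sigma|,|\sigma|\}$. If $|\sigma|\le1/2$, the left side of (4.6) is at most $1-2|\sigma|+1.1\sigma^2\le1$. Otherwise it is at most $1.1\cdot0.95^2<1$. For $0.3\le t\le1$ it is at most $4/9+1/8<1$. Hence $\|DF\|\le1$.

*Case 2: $t\ge1$.* Here $\chi=1/3$ and $\Phi=\theta$. Since $|a-ta'|\le2$ and $|a'|\le1$, the sum (4.5) is at most
$$\tfrac59(v_1^2+v_3^2)+v_2^2+\tfrac19(v_3^2+\|v_4\|^2)\le\|v\|^2.$$

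*Case 3: $x\in Z$.* Here $a=1$ and $\chi=0$. The choice of $\omega$ gives
$$|\Phi_\theta|\le K-(K-1)b^2\le K,\qquad|\Phi_t|\le(K-1)b/2.$$
Therefore
$$\Phi_\theta^2+\big(1+\tfrac98t^2\big)\Phi_t^2\le K^2-K(K-1)b^2+\tfrac12(K-1)^2b^2\le K^2.$$
By the Cauchy–Schwarz inequality, (4.5) is at most $v_1^2/9+K^2(\frac89v_1^2+v_2^2+v_3^2)\le K^2\|v\|^2$.

This proves (4.4). The map $F$ sends $Z$ into the plane $\{y=0\}$, which is invariant and disjoint from $Z$. A nonzero orbit thus visits $Z$ at most once, and it never reaches the origin. The chain rule gives $\|DF^k\|\le K$. ∎

The next lemma creates an amplifying periodic ray through an arbitrary point of $W$. The mechanism is related to the periodic orbits near a snap-back repeller (Marotto 1978). Here the repeller is a whole circle of directions, which allows the perturbation to be placed anywhere in an open set.

**Lemma 4.2.** *There is $C_1$, depending only on $n,s,K,q$, with the following property. Let $P\ge2$ be an integer and $A=q^{1-P}$. Let $U\subset W$ be an open ball of radius $h\le1$. Then there is a homogeneous map $\tilde F$, of class $C^\infty$ away from the origin, such that:*

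*(a) $\tilde F=F$ outside the cone $\{(\theta,u)\in U\}$;*

*(b) $\|\tilde F-F\|_j\le C_1Ah^{-j}$ for $0\le j\le s$;*

*(c) for some $x\ne0$, the maps $\tilde F^P$ and $F^{P-1}\circ\tilde F$ coincide near $x$, send $x$ to $q^{-P}x$, and have a Jacobian at $x$ with eigenvalue $K$.*

**Proof.** Fix a $C^\infty$ function $\psi:\mathbb R^{n-1}\to[0,1]$ that equals $1$ near $0$ and is supported in the open unit ball. Let $p=(\theta_p,u_p)$ be the center of $U$, and put $\psi_p=\psi\big(((\theta,u)-p)/h\big)$. Choose $\alpha\in[-\pi,\pi]$ with
$$q^PK\theta_p+\alpha\equiv\theta_p\pmod{2\pi}.$$
On the cone over $U$, set
$$\tilde F(x)=\frac rq\Big(e^{\mathrm i(qK\theta+A\alpha\psi_p)},\ A\psi_pu_p\Big),$$
and set $\tilde F=F$ elsewhere. By (4.3), this defines a smooth map away from the origin, and (a) holds.

Derivatives of order $j$ of $(\tilde F-F)/r$ with respect to $(\theta,u)$ are $O(Ah^{-j})$. The coordinates $(r,\theta,u)$ have bounded derivatives at unit vectors with $t\le0.3$. This proves (b).

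Near the ray through $p$, the map $\tilde F$ is $(r,\theta,u)\mapsto(r/q,\ qK\theta+A\alpha,\ Au_p)$. For $0\le j\le P-2$ we have $\|q^jAu_p\|\le\|u_p\|/q<0.1$. The next $P-1$ steps of either $F$ or $\tilde F$ are therefore given by (4.2). The resulting composition is
$$(r,\theta,u)\mapsto\big(q^{-P}r,\ \theta_p+q^PK(\theta-\theta_p),\ u_p\big).$$
It preserves the ray through $p$. It multiplies the Euclidean unit vector in the $\theta$-direction by $q^{-P}\cdot q^PK=K$, which proves (c). ∎

**Remark 4.3.** The map $f=\lambda F$ has no incremental Lyapunov function $\mathcal S(x-x')$ with $\mathcal S$ continuous, positive definite and homogeneous of degree two. Indeed, at $\theta=0$ and $\|u\|\in I$, the vector $v=(\mathrm i,0)$ is an eigenvector of $Df$ with eigenvalue $K\lambda>1$. The decrease condition would give $\mathcal S(K\lambda v)\le\mathcal S(v)$ in the limit. Thus the example satisfies the Lyapunov theorem of Zaker et al. (2025) but lies outside the template that they fit to data. □

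## 5 Sample Complexity Guarantees

We use two standard tools and include their proofs. The first is the hidden-bump argument of information-based complexity (see Novak 1988). The second is a sampling inequality (cf. Wendland & Rieger 2005).

**Lemma 5.1.** *Suppose that, for every admissible noise, an $(N,\mathsf d)$-test accepts $f$ with probability at least $2/3$ and each of $g_1,\dots,g_J$ with probability at most $1/3$. Then $\mathsf d<\|g_j-f\|_0$ for every $j$. If the sets $\{g_j\ne f\}$ are pairwise disjoint, then also $N\ge J/3$.*

**Proof.** If $\|g_j-f\|_0\le\mathsf d$, the noise $\varsigma=f(x)-g_j(x)$ makes the data from $g_j$ identical to exact data from $f$. This contradicts the acceptance probabilities.

For the second claim, run the test on $f$ without noise. Some set $\{g_j\neq f\}$ is sampled with probability at most $N/J$. With the same random choices, the noiseless runs on $f$ and $g_j$ agree unless this happens. Hence $2/3-N/J\le1/3$. ∎

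**Lemma 5.2.** *For each $h\in(0,1]$ there is a set $X_h$ of at most $Ch^{1-n}$ unit vectors with the following property. If $f,g\in\mathcal F$ and $\|g(x)-f(x)\|\le2h^s$ on $X_h$, then*
$$\|g-f\|_0\le Ch^s,\qquad\|g-f\|_1\le Ch^{s-1}.$$

**Proof.** Place a grid of spacing $2/\lceil s/h\rceil$ on each face of $[-1,1]^n$, and let $X_h$ consist of the normalized nodes. Put $e=g-f$. A point $x$ of a face lies in the convex hull of a block of $s\times\dots\times s$ adjacent nodes of that face. Let $Q$ be the Taylor polynomial of degree $s-1$ at $x$ of the restriction of $e$ to the face.

Since $\|e\|_s\le2B$, we have $\|Q\|\le Ch^s$ at the nodes of the block. Tensor-product Lagrange interpolation reproduces $Q$. On the block, its basis functions are $O(1)$ and their gradients are $O(1/h)$. Thus $\|e(x)\|\le Ch^s$, and the first derivatives of $e$ along the face are at most $Ch^{s-1}$. The identity $De(x)x=e(x)$ bounds the normal derivative, because the normal component of $x$ has modulus one. Homogeneity transfers these bounds to the sphere. ∎

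The upper bounds are attained by the following deterministic test. We make no claim about its running time.

**Algorithm 1.** Given $h$ with $\mathsf d\le h^s$, sample the unknown map on $X_h$. Accept if and only if every map in $\mathcal F$ that matches the data within $\mathsf d$ is δ-GAS.

The true map always matches the data, so this test never issues a false certificate. We can now state the main result.

**Theorem 5.3.** *Let $n\ge3$, $s\ge2$ and $q\ge3$ be integers, and let $K>1$. There is $B_0=B_0(n,s,K,q)$ such that, for $B\ge B_0$ and $T\ge T_0$:*

*(a) $N^*(T,\mathsf d)\ge c\,q^{(n-1)T/s}$ for every $\mathsf d\ge0$;*

*(b) $N^*(T,\mathsf d)=\infty$ if $\mathsf d\ge Cq^{-T}$;*

*(c) $N^*(T,\mathsf d)\le C\,(Tq^T)^{(n-1)/s}$ if $\mathsf d\le cq^{-T}/T$.*

**Proof.** Take $B_0=\|F\|_s+C_1$ and $f=\lambda F$. Then $f\in\mathcal P_T$ by Lemma 4.1. Let
$$P=\lceil T\rceil-1,\qquad A=q^{1-P}\le q^{2-T},\qquad h=A^{1/s}.$$
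For large $T$, the fixed open set $W$ contains $J\ge ch^{1-n}\ge c\,q^{(n-1)T/s}$ disjoint balls of radius $h$. Apply Lemma 4.2 to each ball and multiply the resulting maps by $\lambda$. This gives $g_1,\dots,g_J$, which differ from $f$ on disjoint sets.

By Lemma 4.2(b), $\|g_j-f\|_s\le C_1$ and $\|g_j-f\|_0\le C_1q^{2-T}$. In particular, $g_j\in\mathcal F$. By Lemma 4.2(c), $g_j^P$ preserves a ray on which its Jacobian has eigenvalue
$$K\lambda^P=K^{1-P/T}>1.$$
Thus $g_j$ is not δ-GAS, by Lemma 2.1(b). Lemma 5.1 proves (a) and (b).

For (c), run Algorithm 1 with $h^s=cq^{-T}/T$ on any $f\in\mathcal P_T$. Every $g\in\mathcal F$ that matches the data is within $2h^s$ of $f$ on $X_h$. Since $s\ge2$, Lemma 5.2 gives
$$\|g-f\|_0\le Cc\,q^{-T}/T,\qquad\|g-f\|_1\le Ch^{s/2}\le C\sqrt c/T^2.$$
For small $c$, Lemma 3.1 shows that $g$ is δ-GAS. The test therefore accepts $f$, using at most $Ch^{1-n}$ samples. ∎

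The next theorem shows that dimension three is the threshold.

**Theorem 5.4.** *Let $n=2$, and let $s,q,K$ be as in Theorem 5.3. There is $B_0=B_0(s)$ such that, for $B\ge B_0$ and $T\ge T_0$:*

*(a) $N^*(T,\mathsf d)\ge cT^{1/(s-1)}$ for every $\mathsf d\ge0$;*

*(b) $N^*(T,\mathsf d)=\infty$ if $\mathsf d\ge CT^{-s/(s-1)}$;*

*(c) $N^*(T,\mathsf d)\le CT^{2/s}$ if $\mathsf d\le cT^{-2}$.*

*For $s=2$, the bounds match up to constant factors.*

**Proof.** The map $f(x)=\lambda x$ belongs to $\mathcal P_T$ if $B\ge1$. Put $\kappa=2(1-\lambda)/\lambda\le C/T$ and $h=\kappa^{1/(s-1)}$. Let $\psi$ be a one-dimensional cutoff as in Lemma 4.2. For an angle $p$, define
$$g_p(re^{\mathrm i\theta})=\lambda r\exp\Big(\mathrm i\theta+\mathrm i\kappa(\theta-p)\psi\big(\tfrac{\theta-p}h\big)\Big),\qquad|\theta-p|\le\pi.$$
Then $\|g_p-f\|_0\le\kappa h$. Also $\|g_p-f\|_s\le C_2\kappa h^{1-s}=C_2$, where $C_2$ depends only on $s$. Take $B_0=1+C_2$.

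The map $g_p$ preserves the ray at angle $p$, where its Jacobian has eigenvalue $\lambda(1+\kappa)=2-\lambda>1$. It is therefore not δ-GAS. There are $\lfloor\pi/h\rfloor$ such perturbations with disjoint supports, so Lemma 5.1 gives (a) and (b).

For (c), run Algorithm 1 with $h^s=c/T^2$ on any $f\in\mathcal P_T$. By Lemma 5.2, every matching $g\in\mathcal F$ satisfies $\|g-f\|_0\le Cc/T^2$ and $\|g-f\|_1\le C\sqrt c/T$. For small $c$, Lemma 3.2 shows that the test accepts. ∎

**Remark 5.5.** The exponential cost is specific to incremental stability. By (3.1), a map $g$ is GAS whenever $\|g-f\|_0<(1-\lambda)/K$ for some $f\in\mathcal P_T$. Algorithm 1, with GAS in place of δ-GAS, thus needs only $O(T^{(n-1)/s})$ samples. In fact, $\|x\|^2$ is a common Lyapunov function for all the maps in the lower bound of Theorem 5.3, because $\|F(x)\|\le\|x\|$ and $\|\tilde F(x)\|\le\|x\|$. □

**Remark 5.6.** The exponential cost does not depend on barely unstable alternatives. With $P=\lfloor T/2\rfloor$, the perturbed maps satisfy $\operatorname{Lip}(g_j^{mP})\ge\lambda^{-mP}$ for all $m$. Rejecting only these maps already forces Theorem 5.3(a) and (b) with $T/2$ in place of $T$. □

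**Remark 5.7.** Under the assumptions of Theorem 5.3, the $\|\cdot\|_s$-distance from $\mathcal P_T$ to the maps in $\mathcal H$ that are not δ-GAS lies between $cq^{-T}/T$ and $Cq^{-T}$. The lower estimate follows from Lemma 3.1. The upper estimate follows from Lemma 4.2 with a fixed ball and $P=\lceil T\rceil-1$. □

## 6 Lower Bound for an Interconnected Network

A long settling time can also come from the interconnection, with subsystem maps that do not change. Let $F$ be the map (4.1) with $n=3$ and $K=q=3$. Consider the ring of $\mathcal M$ subsystems
$$\Sigma_1:\ x_1(k+1)=f_1(x_{\mathcal M}(k)),\qquad\Sigma_i:\ x_i(k+1)=F(x_{i-1}(k)),\quad2\le i\le\mathcal M,\tag{6.1}$$
where $x_i\in\mathbb R^3$. The topology and $\Sigma_2,\dots,\Sigma_{\mathcal M}$ are known, and only $f_1\in\mathcal F$ is unknown. A one-step experiment on the whole network supplies one sample of $f_1$.

**Theorem 6.1.** *Let $s\ge2$, $B\ge B_0(3,s,3,3)$ and $\mathcal M\ge\mathcal M_0$. The constants $c,C,\mathcal M_0$ here depend only on $s$.*

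*(a) For $f_1=F/2$, any two trajectories of (6.1) satisfy*
$$\|x(k)-x'(k)\|\le3\cdot2^{-\lfloor k/\mathcal M\rfloor}\|x(0)-x'(0)\|.$$

*(b) Suppose that, for every admissible noise, an $(N,\mathsf d)$-test accepts $F/2$ with probability at least $2/3$, and accepts with probability at most $1/3$ every $f_1\in\mathcal F$ for which (6.1) is not δ-GAS. Then*
$$N\ge c\,3^{2\mathcal M/s},\qquad\mathsf d\le C\,3^{-\mathcal M}.$$

**Proof.** For $f_1=F/2$, homogeneity gives $x_i(k)=2^{-m}F^k(x_{i-k}(0))$, with indices taken modulo $\mathcal M$. Here $m\ge\lfloor k/\mathcal M\rfloor$ counts the passages through $\Sigma_1$ and depends only on $i$ and $k$. Apply Lemma 4.1 to each component and sum the squares to obtain (a).

For (b), let $P=\mathcal M$, $A=3^{1-\mathcal M}$ and $h=A^{1/s}$. Apply Lemma 4.2 to $J\ge ch^{-2}$ disjoint balls in $W$, and put $g_j=\tilde F_j/2\in\mathcal F$. With $f_1=g_j$,
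$$x_{\mathcal M}(k+\mathcal M)=\tfrac12\big(F^{\mathcal M-1}\circ\tilde F_j\big)(x_{\mathcal M}(k)).$$
This return map preserves a ray on which its Jacobian has eigenvalue $3/2$. By Lemma 2.1(b) it is not δ-GAS, and hence neither is the ring. Since $\|g_j-F/2\|_0\le C_1A$, Lemma 5.1 gives both bounds. ∎

**Remark 6.2.** Every subsystem in (6.1) is incrementally input-to-state stable, since its next state is a Lipschitz function of its input. The ring does not satisfy the small-gain condition of Zaker et al. (2025, Theorem 6.1). In their notation, the subsystem inequalities imply $\rho_i\ge\underline\alpha_i\operatorname{Lip}(f_i)^2$, where $f_i=F$ for $i\ge2$. Their condition implies $\rho_i<\underline\alpha_{i-1}$. Together these require $\prod_i\operatorname{Lip}(f_i)<1$, whereas the product here is $3^{\mathcal M}/2$. Theorem 6.1 shows that no method that is sound on $\mathcal F$ can cover these rings with a sample budget polynomial in $\mathcal M$. □

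## 7 Case Study: A Deadbeat System

We finally show that the second inequality in (2.2) cannot be omitted from the upper bounds. The example reaches the origin in two steps from every initial state.

**Theorem 7.1.** *Omit the second inequality in (2.2) from Definition 2.2. If $B$ is sufficiently large in terms of $n,s,K$, and $T\ge T_0$, then $N^*(T,\mathsf d)=\infty$ for all $n\ge2$ and $\mathsf d>0$. For $n\ge3$, also $N^*(T,0)=\infty$.*

**Proof.** Write $x=(x_1,\bar x)\in\mathbb R\times\mathbb R^{n-1}$ and $t=|x_1|/\|\bar x\|$. Let $\chi_0=\chi$ on $[0,0.3]$ and $\chi_0=0$ on $[0.3,\infty]$. With $e_1$ the first basis vector, set
$$f(x)=K\lambda\,\chi_0(t)\,x_1e_1.$$
This map is $C^\infty$ away from the origin, and $\|f\|_s\le B-1$ for large $B$. The squared norm of the gradient of $\chi_0(t)x_1$ is $(\chi_0+t\chi_0')^2+t^4\chi_0'^2$. This is at most one by (4.6), so $\operatorname{Lip}(f)\le K\lambda$. Since $f$ vanishes on the $e_1$-axis, $f\circ f=0$. Thus the first inequality in (2.2) holds.

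Let $p$ be a unit vector orthogonal to $e_1$. Let $\psi_p$ be a smooth cutoff on the sphere that equals one near $p$, and define
$$g(x)=f(x)+\epsilon\,\psi_p(x/\|x\|)\,x.$$
Then $g(p)=\epsilon p$ and $Dg(p)e_1=(K\lambda+\epsilon)e_1$. Since $K\lambda>1$, the map $g$ is not δ-GAS for any $\epsilon>0$. For small $\epsilon$ it belongs to $\mathcal F$, and $\|g-f\|_0$ is arbitrarily small. Lemma 5.1 excludes every $\mathsf d>0$.

If $n\ge3$, there are infinitely many choices of $p$. For any $J$, we can choose $J$ of them with disjointly supported cutoffs. Lemma 5.1 then gives $N^*(T,0)\ge J/3$ for every $J$. ∎

## 8 Conclusion

For smooth homogeneous systems satisfying the two-sided decay condition (2.2), the worst-case number of samples needed to certify δ-GAS is polynomial in the settling time in the plane. In every fixed dimension $n\ge3$, with a sufficiently large derivative bound, it satisfies
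$$\lim_{T\to\infty}\frac{\ln N^*(T,0)}T=\frac{n-1}s\ln q.$$
The same construction gives rings whose certification cost is exponential in the number of subsystems. Efficient data-driven methods must therefore exclude some of these systems, as translation-invariant certificates and small-gain conditions do. We have not closed the polynomial gaps in Theorem 5.3 or the planar gap for $s>2$.
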